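# On the Sample Complexity of Exploration in Discounted Reinforcement Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning in finite discounted MDPs whose objective is a recursive optimized certainty equivalent (OCE). With a generative model, every full-domain utility is known to be learnable at the rate $SA/\varepsilon^2$. We determine the rate without a generative model, for every such utility and every discount factor $\gamma$. Up to logarithmic factors, the minimax sample complexity of exploration is $SA\,\varepsilon^{-\max\{2,\alpha^*\}+o(1)}$, where $\alpha^*$ is the critical parameter of a one-dimensional Bellman inequality. For $\mathrm{CVaR}_\tau$ the exponent is $\max\{2,\log\tau/\log\gamma\}$, so the quadratic rate is lost exactly when $\tau<\gamma^2$. For entropic risk with parameter $\beta$ it is asymptotic to $\beta/(1-\gamma)$. We also classify the OCEs whose sample complexity is polynomial in all parameters. With rewards in $[0,1]$, the expectation is the only one. With returns normalized to $[0,1]$, they are exactly those whose risk premium is bounded by a multiple of the variance.

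## 1 Introduction

Reinforcement learning (RL) usually ranks policies by their expected return. When bad outcomes matter more than their probability suggests, the expectation can be replaced by a risk measure. The optimized certainty equivalents [5] are a standard family for this purpose, containing CVaR, entropic risk and the mean-variance criterion. We consider the *recursive* formulation, which applies the risk measure at every step and so retains a Bellman equation [4].

Mortensen and Talebi [16] studied recursive OCEs in discounted MDPs with a generative model. They showed that every utility with full domain is learnable from $\widetilde O(SA/\varepsilon^2)$ samples, with a factor depending on the utility and the horizon. They left open the online setting, in which the learner sees only the states that it reaches.

A risk-averse objective gives extra weight to unlikely transitions, and recursion compounds these weights. A state can therefore affect the value substantially even though it is almost never visited. A generative model samples such a state on request, while an online learner must wait for it. We determine the cost of this wait.

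### 1.1 Main Contributions

Let $H=1/(1-\gamma)$. We measure performance by the number of time steps at which the learner is not $\varepsilon$-optimal [10].

**The exact rate.** For every full-domain utility and every $\gamma$, this number has minimax order $SA\,\varepsilon^{-\max\{2,\alpha^*\}+o(1)}$ (Theorem 1). One optimistic algorithm attains this rate without knowing $\alpha^*$. The lower bound holds as soon as $S$ is of order $\log(1/\varepsilon)$.

**The size of the exponent.** We compute $\alpha^*$ exactly for coherent OCEs and asymptotically for entropic risk (Proposition 2). In general it has order $\beta_uH$, up to an additive logarithmic term. Here $\beta_u$ is the least parameter at which entropic risk is, within one unit of reward, as conservative as the given OCE (Theorem 3).

**A classification of efficient learnability.** With rewards in $[0,1]$, every OCE other than the expectation forces $e^{\Omega(H)}$ mistakes (Theorem 4). With normalized returns, the sample complexity is polynomial if and only if the risk premium is $O(\text{variance})$ (Theorem 5). Mean-variance and entropic risk then remain tractable, and CVaR does not.

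### 1.2 Related Work

**Risk-neutral discounted RL.** The sample complexity of exploration was introduced by Kakade [10]. For fixed $\gamma$ it is $SA/\varepsilon^2$ up to logarithms [12, 18], as with a generative model. To obtain linear dependence on $S$, we adapt the doubling batches and the union bound over visit profiles of Zhang et al. [20].

**Risk-sensitive RL.** For discounted recursive objectives, generative-model bounds are given in [6] for CVaR, in [2, 15] for entropic risk, and in [16] for OCEs. Offline entropic risk is treated in [3], with a bound that depends on the smallest state occupancy. All of these rates are quadratic in $1/\varepsilon$.

The closest online results are episodic. Du et al. [7] prove a lower bound for iterated CVaR that is exponential in the horizon, using a chain of unlikely transitions. Our cycles generalize that chain. Xu et al. [19] bound the regret under recursive OCEs. We use their exploration bonus and their linearization by a change of measure. Their bound multiplies one-step density bounds, which is in general exponential in the horizon. Undiscounted entropic risk keeps the rate $\varepsilon^{-2}$ [8]. In robust RL, [13] shows that interactive learning can be impossible, and [9] gives bounds in terms of a ratio of worst-case to nominal visitation probabilities.

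Our moment bound in Theorem 3 is analogous to the reverse Hölder inequality for exponentials of BMO martingales [11]. The condition in Theorem 5 is a uniform version of second-order risk aversion [17].

## 2 Setting: Online RL under Recursive OCE

**Notations.** We write $\|\cdot\|$ for the maximum norm and $\partial u$ for the superdifferential. The symbol $c$ denotes absolute constants. Arguments of risk measures are defined on finite probability spaces.

### 2.1 Optimized Certainty Equivalents

Let $\mathbb U_1$ be the set of concave nondecreasing $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $1\in\partial u(0)$. Throughout, $u\in\mathbb U_1$ and
$$\rho(X)=\sup_\eta\{\eta+\mathbb E u(X-\eta)\},\qquad U=|u(-H)|\ge H,\qquad \kappa=u'_-(-H)\ge1 .$$
The map $\rho$ is monotone, concave and translation equivariant, with $\rho(0)=0$ and $\rho\le\mathbb E$. The supremum is attained in $[\min X,\max X]$ [5]. Entropic risk is $\mathrm{ERM}_\beta(X)=-\beta^{-1}\log\mathbb Ee^{-\beta X}$.

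A *tilt* of $X\in[0,H]$ is a random variable $\xi$ with $\mathbb E\xi=1$ and $\xi\in\partial u(X-\eta)$ pointwise, for some $\eta\in[0,H]$. The optimality condition for $\eta$ shows that a tilt exists. Every tilt lies in $[0,\kappa]$ and is ordered oppositely to $X$.

Put $\phi(y)=\sup_t\{u(t)-yt\}$ and $D(\xi)=\mathbb E\phi(\xi)$. The function $\phi$ is nonnegative and lower semicontinuous, and it vanishes exactly on $\partial u(0)$. For a tilt $\xi$ of $X$ and any $Y$, Fenchel's inequality gives
$$\rho(Y)\le\mathbb E[\xi Y]+D(\xi),\quad\text{with equality for }Y=X. \tag{1}$$
In particular,
$$\rho(Y)-\rho(X)\le\mathbb E[\xi(Y-X)]. \tag{2}$$

### 2.2 Discounted Markov Decision Processes and Recursive OCE Objectives

The MDP has $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$ and unknown transitions $P_{s,a}$. Let $\rho_P(V)$ be the OCE of $V(s')$ for $s'\sim P$, and put $\rho_{s,a}=\rho_{P_{s,a}}$. The optimal value is the unique solution of $V^*(s)=\max_a\{R(s,a)+\gamma\rho_{s,a}(V^*)\}$ [4].

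For $\eta\in[0,H]$, the function $u(\cdot-\eta)$ increases by at most $U$ on $[0,H]$. Integration by parts therefore gives, for $V\in[0,H]^S$,
$$|\rho_P(V)-\rho_{P'}(V)|\le U\sup_x|P(V\le x)-P'(V\le x)|. \tag{3}$$

### 2.3 Learning Performance

The learner follows one trajectory $(s_t,a_t,r_t)_{t\ge0}$. Given its random seed, it is a deterministic history-dependent policy. Let $\mathbb E_t$ and $\rho_t$ denote conditioning on the seed and the history up to $s_t$. The learner's value is the unique bounded adapted solution of
$$Y_t=r_t+\gamma\rho_t(Y_{t+1}).$$

**Definition 1.** Time $t$ is a *mistake* if $V^*(s_t)-Y_t>\varepsilon$. The *minimax sample complexity of exploration* $N^*$ is the least $N$ for which some learner, on every MDP with $S$ states and $A$ actions, makes at most $N$ mistakes with probability at least $1-\delta$.

### 2.4 The Critical Exponent

A triple $(v,X,\xi)$ is *admissible* if $v,X\in[0,H]$, $\xi$ is a tilt of $X$, and $v-\gamma\rho(X)\in[0,1]$. Thus $v$ can be the value of a state whose successor has value $X$. For $\alpha>1$ we write $q=\alpha/(\alpha-1)$.

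**Definition 2.** An *$(\alpha,C)$-potential* is a function $W:[0,H]\to[1,C]$ such that
$$\mathbb E[(\gamma\xi)^qW(X)]\le W(v)\quad\text{for every admissible }(v,X,\xi).$$
The *critical exponent* $\alpha^*=\alpha^*(u,\gamma)$ is the infimum of the $\alpha>1$ for which a potential exists with some finite $C$.

The exponent is finite, since $W\equiv1$ works whenever $\gamma^q\kappa^{q-1}\le1$.

A *scenario* is a Markov chain on a finite acyclic graph, with parallel edges allowed and a fixed initial node. Each node has a label in $[0,H]$. Each nonterminal node carries an admissible triple, in which $v$ is its label, $X$ is the next label, and $\xi$ is a function of the outgoing edge. The *weight* after $t$ steps is $M_t=\gamma^t\xi_1\cdots\xi_t$, and $M$ is the weight at termination.

**Lemma 1.** An $(\alpha,C)$-potential exists if and only if $\mathbb EM^q\le C$ in every scenario. In that case one also exists for every larger $\alpha$.

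*Proof.* Given $W$, the process $M_t^qW(v_t)$ along the labels $v_t$ is a supermartingale, so $\mathbb EM^q\le C$. Conversely, let $W(v)$ be the supremum of $\mathbb EM^q$ over scenarios with initial label $v$. The one-node scenario gives $W\ge1$. Attaching nearly optimal scenarios to the outcomes of an admissible triple gives the required inequality. The last claim follows from Jensen's inequality. ∎

A *cycle* is a scenario whose initial node is nonterminal with label $v>0$, together with a set $E$ of terminal nodes labeled $v$, called *exits*. We put $p=\mathbb P(E)$ and $w=\mathbb E[M\mathbf 1_E]\le\gamma$, and require $w>0$. The *exponent* of the cycle is $\log p/\log w$.

Potentials yield upper bounds and cycles yield lower bounds. The following duality, proved in Appendix A, shows that they match.

**Proposition 1.** $\alpha^*=\max\{1,\ \sup_{\text{cycles}}\log p/\log w\}$.

## 3 Optimistic Model-based Value Iteration

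We call the algorithm Optimistic OCE Value Iteration (O-OCE-VI). For $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and a large absolute constant $c_0$, set
$$J=\Big\lceil c_0\log\frac{2SAHU}{\varepsilon\delta}\Big\rceil,\qquad n=\lceil HJ\rceil .$$

**Model estimation.** The transitions observed from $(s,a)$ fill stages $j=0,\dots,J$ in order. Stage $j$ consists of $n$ batches of size $2^j$, indexed by $h\in\mathbb Z/n\mathbb Z$. Let $\widehat\rho_{s,a,j,h}$ be the OCE under the empirical law of that batch. The *level* of $(s,a)$ is its last completed stage, or $-1$ if there is none. The vector of all levels is the *profile*.

**Planning.** For a pair at level $j\ge0$, put
$$Q_h[V](s,a)=\min\Big\{H,\ R(s,a)+\gamma\widehat\rho_{s,a,j,h}(V)+U\sqrt{J/2^j}\Big\}.$$
At level $-1$, put $Q_h[V](s,a)=H$. Let $(\mathcal T_hV)(s)=\max_aQ_h[V](s,a)$. Whenever the profile changes, compute for every $h$, starting from the constant function $H$,
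$$V'_h=\mathcal T_{h+1}\cdots\mathcal T_{h+n-1}H,\qquad V_h=\mathcal T_hV'_h .$$

**Acting.** At time $t$, with $h=t\bmod n$, play an action maximizing $Q_h[V'_h](s_t,\cdot)$.

For a fixed profile, $V'_h$ uses no batch with index $h$. The operators $\mathcal T_h$ are monotone $\gamma$-contractions on $[0,H]^S$, so
$$\|V'_h-V_{h+1}\|\le\gamma^{n-1}H. \tag{4}$$

## 4 Sample Complexity Analysis of O-OCE-VI

**Theorem 1 (Exact rate).** Let $u\in\mathbb U_1$, $\gamma\in(0,1)$, $\theta>0$ and $\bar\alpha=\max\{2,\alpha^*\}$. There are $c_1,c_2>0$, depending only on $(u,\gamma,\theta)$, such that for all $\varepsilon\le c_1$, $\delta\le1/20$, $A\ge2$ and $S\ge c_2\log(1/\varepsilon)$,
$$c_1\,SA\,\varepsilon^{-\bar\alpha+\theta}\ \le\ N^*\ \le\ c_2\,SA\,\varepsilon^{-\bar\alpha-\theta}\log^6\frac{SA}{\varepsilon\delta}.$$

The lower bound follows from Proposition 1 and Theorem 6 in Section 6. The upper bound follows from Lemma 1 and the next result.

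**Theorem 2 (Upper bound).** Suppose an $(\alpha,C)$-potential exists with $\alpha\ge2$. With probability at least $1-\delta$, the number of mistakes of O-OCE-VI is at most
$$c\,SA\,U^2H^2J^6\,(4CH/\varepsilon)^{\alpha}.$$

To estimate the exponent, define the *entropic index*
$$\beta_u=\inf\{\beta>0:\ \rho(X)\ge\mathrm{ERM}_\beta(X)-1\text{ for all }X\in[0,H/8]\}.$$

**Theorem 3 (Size of the exponent).** For every $u\in\mathbb U_1$ and $\gamma\in(0,1)$,
$$\frac{\beta_uH}{20}\ \le\ \alpha^*\ \le\ \alpha_u:=1+6\beta_uH+48\log(1+\kappa),$$
and an $(\alpha_u,2)$-potential exists. If $\beta_u>0$, $\varepsilon\le H/500$, $\delta\le1/20$, $A\ge2$ and $S\ge cH^6\log(H/\varepsilon)$, then
$$N^*\ge\frac{SA}{700}\Big(\frac H{500\varepsilon}\Big)^{\beta_uH/20}.$$

**Proposition 2 (Examples).**

1. Let $u$ have slope $\lambda_1<1$ on $(0,\infty)$ and slope $\lambda_2>1$ on $(-\infty,0)$. A potential exists at $\alpha$ if and only if
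$$\gamma^q\,\frac{(\lambda_2-1)\lambda_1^q+(1-\lambda_1)\lambda_2^q}{\lambda_2-\lambda_1}\le1,$$
and then one can take $C=1$. For $\mathrm{CVaR}_\tau$ this gives $\alpha^*=\max\{1,\log\tau/\log\gamma\}$.
2. For entropic risk with fixed $\beta>0$, $\alpha^*=(1+o(1))\beta H$ as $H\to\infty$.
3. For the mean-variance utility, $\alpha^*=\Theta(H)$.

Theorem 3 and Proposition 2 are proved in Appendices B and C.

### 4.1 Comparison with Existing Sample Complexity Bounds

With a generative model, $\widetilde O(SAU^2H^4/\varepsilon^2)$ samples suffice for policy learning [16]. The table compares the exponents of $1/\varepsilon$.

| Risk measure | Utility $u(t)$ | Generative model | Online |
|---|---|---|---|
| Expectation | $t$ | 2 | 2 |
| $\mathrm{CVaR}_\tau$ | $\min\{t,0\}/\tau$ | 2 | $\max\{2,\log\tau/\log\gamma\}$ |
| Entropic | $(1-e^{-\beta t})/\beta$ | 2 | $(1+o(1))\beta H$ |
| Mean-variance | $t-t^2/2$ for $t\le1$, else $1/2$ | 2 | $\Theta(H)$ |

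**CVaR.** For $\tau=0.05$ and $\gamma=0.99$, the online exponent is about $298$.

**Entropic.** The undiscounted online problem has exponent $2$ [8], as does the discounted problem with a generative model [2]. The exponent grows only when discounting and online sampling are combined.

### 4.2 Proof of Theorem 2

We first show that a large value gap forces Bellman residuals that are visible under the *true* trajectory law.

**Lemma 2.** Suppose an $(\alpha,C)$-potential exists with $\alpha\ge2$, and $\gamma^nH\le\varepsilon/8$. Let $\bar Y_t\in[0,H]$ and $b_t\ge0$ be adapted, and suppose that after every history
$$\bar Y_t\le r_t+\gamma\rho_t(\bar Y_{t+1})+b_t+\frac{\varepsilon}{8H}.$$
Put $B_t=\sum_{k=t}^{t+n-1}b_k^2$. Then $\bar Y_t-Y_t>\varepsilon$ implies $\mathbb E_tB_t\ge\frac{H^2}{n}\big(\frac{\varepsilon}{4CH}\big)^\alpha$.

*Proof.* Take $t=0$ and write $G_k=\bar Y_k-Y_k$. Let $\xi_{k+1}$ be a conditional tilt of $Y_{k+1}$. By (2),
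$$G_k\le b_k+\frac\varepsilon{8H}+\gamma\,\mathbb E_k[\xi_{k+1}G_{k+1}].$$
The history tree, labeled by $Y$ and cut at a bounded stopping time, is a scenario. Its weights therefore satisfy Lemma 1.

Let $\Lambda=(4CH/\varepsilon)^{\alpha-1}$, and let $\sigma$ be the first $k$ with $M_k>\Lambda$, capped at $n$. Iterating and using $\mathbb EM_k=\gamma^k$,
$$G_0\le\frac\varepsilon8+H\,\mathbb EM_\sigma+\mathbb E\sum_{k<\sigma}M_kb_k .$$
Here $H\,\mathbb EM_\sigma\le H\gamma^n+HC\Lambda^{1-q}\le\varepsilon/8+\varepsilon/4$. Since $q\le2$,
$$\mathbb E\sum_{k<\sigma}M_k^2\le nC\Lambda^{2-q}=nC(4CH/\varepsilon)^{\alpha-2}.$$
If $G_0>\varepsilon$, Cauchy–Schwarz gives $\varepsilon^2/4\le nC(4CH/\varepsilon)^{\alpha-2}\,\mathbb EB_0$, which implies the claim. ∎

*Proof of Theorem 2.* Draw all batches in advance, independently, and reveal their entries as pairs are visited. Let $\zeta=\varepsilon/(16H)$. For large $c_0$,
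$$\gamma^nH\le\zeta,\qquad 2U\sqrt{(S+J)/2^J}\le\zeta,\qquad 4SAn(J+1)e^{-2J}\le\delta/2 .$$
The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that an empirical distribution function of $N$ samples has uniform error above $x$ with probability at most $2e^{-2Nx^2}$. With (3), for fixed $V\in[0,H]^S$,
$$\mathbb P\big(2^jU^{-2}|\widehat\rho_{s,a,j,h}(V)-\rho_{s,a}(V)|^2>x\big)\le2e^{-2x}. \tag{5}$$

*Step 1: optimism.* With probability at least $1-\delta/2$, both of the following hold.

- Every batch estimates $\rho_{s,a}(V^*)$ within $U\sqrt{J/2^j}$, by (5).
- Every batch of stage $J$ estimates $\rho_{s,a}(V)$ within $U\sqrt{(S+J)/2^J}$, simultaneously for all $V\in[0,H]^S$. This follows from (3) and Hoeffding's inequality for all $2^S$ sets of states.

The first property gives $\mathcal T_hV^*\ge V^*$. Hence $V_h\ge V^*$ for every $h$ and every profile.

*Step 2: errors at the computed values.* The profile makes at most $L=SA(J+1)$ unit increments. Its trajectory is thus a prefix of one of at most $(SA)^L$ sequences $\Gamma$ of $L+1$ profiles. Fix $\Gamma$ and $h$, and define
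$$Z_{s,a,j,h}=2^jU^{-2}\max_{\text{profiles in }\Gamma}|\widehat\rho_{s,a,j,h}(V'_h)-\rho_{s,a}(V'_h)|^2 .$$
Condition on the batches whose index differs from $h$. All the functions $V'_h$ are then fixed, so these $L$ variables are independent. Integrating (5) gives $\mathbb Ee^{Z_{s,a,j,h}}\le3(L+1)$.

Apply Chernoff's bound and a union bound over $\Gamma$ and $h$. With probability at least $1-\delta/4$, for all $\Gamma$ and $h$,
$$\sum_{s,a,j}Z_{s,a,j,h}\le L\log\big(3SA(L+1)\big)+\log\frac{4n}\delta\le cSAJ^2 .$$

*Step 3: total squared residual.* Let $\bar Y_t=V_{t\bmod n}(s_t)$, computed with the current profile, and put
$$b_t=\big(\bar Y_t-r_t-\gamma\rho_t(\bar Y_{t+1})-2\zeta\big)_+\in[0,H].$$
The hypothesis of Lemma 2 then holds after every history.

At most $SA(n+J)$ steps visit a pair at level $-1$ or complete a stage. At any other step, the profile stays the same whatever the next state is. By (4), such a step at level $j$ has
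$$b_t\le\Big(U\sqrt{J/2^j}+|\widehat\rho_{s_t,a_t,j,h}(V'_h)-\rho_{s_t,a_t}(V'_h)|-\zeta\Big)_+ .$$
This vanishes for $j=J$ by Step 1. Each pair spends at most $n2^{j+1}$ visits at level $j<J$. Step 2 now gives
$$\sum_tb_t^2\le H^2SA(n+J)+4nU^2\sum_{s,a,j}\Big(J+\sum_hZ_{s,a,j,h}\Big)\le c\,SAU^2n^2J^2 .$$

*Step 4: counting mistakes.* Let $X_t=B_t/(nH^2)\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum(\frac12\mathbb E_tX_t-X_t)$ is a supermartingale along each residue class of $t$ modulo $n$. By Ville's inequality, with probability at least $1-\delta/4$,
$$\sum_t\mathbb E_tB_t\le2n\sum_tb_t^2+2n^2H^2\log\frac{4n}\delta\le c\,SAU^2n^3J^2 .$$
By Step 1, every mistake has $\bar Y_t-Y_t>\varepsilon$. Dividing by the bound in Lemma 2 and using $n\le2HJ$ completes the proof. ∎

## 5 Impossibility Results

Call a fixed utility *efficiently learnable* if $N^*$ is bounded by a polynomial in $S,A,H,1/\varepsilon$ and $\log(1/\delta)$.

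**Theorem 4 (Rewards in $[0,1]$).** A utility $u\in\mathbb U_1$ is efficiently learnable if and only if $\rho=\mathbb E$. Otherwise there is $c_u>0$ such that $N^*\ge SAe^{c_uH}$ at $\varepsilon=H/1000$, for all large $H$, $S\ge cH^6$, $A\ge2$ and $\delta\le1/20$.

*Proof.* If $\rho=\mathbb E$, apply Theorem 2 with $u(t)=t$ and $W\equiv1$.

Otherwise some $X\ge0$ has a positive premium $\mathbb EX-\rho(X)$. The premium is convex and vanishes at $0$, so after scaling $X$ it exceeds $2$. Then $\mathrm{ERM}_\beta(X)>\rho(X)+1$ for some small $\beta>0$. Hence $\beta_u\ge\beta$ whenever $H\ge8\max X$, and Theorem 3 applies. ∎

Part of this hardness comes from holding the utility fixed while the range of returns grows. The next theorem removes that effect.

**Theorem 5 (Normalized returns).** Let rewards lie in $[0,1-\gamma]$. For $u\in\mathbb U_1$, the following are equivalent.

- (a) The utility $u$ is efficiently learnable.
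- (b) For some $K>0$, $\mathbb EX-\rho(X)\le K\operatorname{Var}X$ for all $X\in[0,1]$.
- (c) Either $t-u(t)=O(t^2)$ as $t\to0$, or $u(t)=t$ on an interval of positive length.

*Proof.* Multiplying rewards by $H$ gives the standard problem with utility $u_H(t)=Hu(t/H)$ and accuracy $H\varepsilon$. For this utility, $\kappa=u'_-(-1)$, $U=H|u(-1)|$, and
$$H\beta_{u_H}=\inf\{B>0:\ \rho(X)\ge\mathrm{ERM}_B(X)-1/H\text{ for all }X\in[0,1/8]\}.$$
Put $\psi(t)=t-u(t)$. This function is convex and nonnegative, and $\mathbb EX-\rho(X)=\min_\eta\mathbb E\psi(X-\eta)$.

(c)⇒(b). There are $t_0$ and $K$ with $\psi(t_0+t)\le Kt^2$ for $|t|\le1$. Take $\eta=\mathbb EX-t_0$.

(b)⇒(a). Let $\xi\le\kappa$ be a tilt of $X\in[0,1]$, and put $\lambda=\min\{1/\kappa,1/(2K)\}$. The variable $Y=-\lambda(\xi-1)$ has range of length at most one. By (1) and (b),
$$D(\xi)\ge(\lambda-K\lambda^2)\operatorname{Var}\xi\ge\tfrac\lambda2\,\mathbb E[\xi\log\xi].$$
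The Gibbs variational formula gives $\rho(X)=\mathbb E[\xi X]+D(\xi)\ge\mathrm{ERM}_{2/\lambda}(X)$. So $H\beta_{u_H}\le2/\lambda$ for every $H$, and Theorems 2 and 3 give a polynomial bound.

(a)⇒(c). By Theorem 1 with $S=O(\log(1/\varepsilon))$, a polynomial bound forces $\alpha^*(u_H,\gamma)$ to be bounded in $H$. By Theorem 3, so is $H\beta_{u_H}$. Letting $H\to\infty$, we obtain $B$ with $\rho\ge\mathrm{ERM}_B$ on all variables with range of length at most $1/8$.

Assume that $\psi$ vanishes only at $0$, since otherwise (c) holds. For $|t|\le1/8$, let $X=t$ with probability $p$ and $X=0$ otherwise. Let $\eta_p$ be an optimizer. Then
$$p\psi(t-\eta_p)+(1-p)\psi(-\eta_p)\le\mathbb EX-\mathrm{ERM}_B(X)\le p\,\frac{e^{-Bt}-1+Bt}{B}.$$
As $p\to0$ this forces $\eta_p\to0$. Dividing by $p$ gives $\psi(t)\le(e^{-Bt}-1+Bt)/B=O(t^2)$. ∎

## 6 Lower Bounds

Joining $k$ copies of a cycle creates a region that is reached with probability $p^k$ but has weight $w^k$ in the value. We place about $S/2$ independent decisions there and choose $k$ so that $w^k$ is of order $\varepsilon$.

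**Theorem 6.** Let $A\ge2$, $\delta\le1/20$ and $n_0=\lceil H\log(2H/\varepsilon)\rceil$.

(a) Given a cycle with $g$ nodes and parameters $v,p,w$, suppose $\varepsilon\le\gamma^2v/16$ and $S\ge10gn_0$. Then
$$N^*\ge\frac{SA}{700}\Big(\frac{\gamma^2vw}{16\varepsilon}\Big)^{\log p/\log w}.$$

(b) If $\varepsilon\le\gamma^2H/64$ and $S\ge10n_0$, then $N^*\ge SA\gamma^4H^3/(cU\varepsilon^2)$.

### 6.1 Proof of Theorem 6

**Hard-to-learn MDPs.** A *payoff* $x\in[0,H]$ is a corridor of $n_0$ states with reward $(1-\gamma)x$, leading deterministically back to the initial state. Under every policy, the value on entering it is within $\gamma^{n_0}H\le\varepsilon/2$ of $x$.

A *hub* leads uniformly to one of $m=\lfloor S/2\rfloor$ decision states. Decision state $i$ has one good action $z_i$. In all other states, actions have no effect.

For (a), let $k\ge0$ be the largest integer with $\gamma^2vw^k\ge16\varepsilon$, so that $k\le n_0$. Put $\chi=1$ and build the MDP as follows.

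- Join $k$ copies of the cycle, identifying the exits of each with the initial node of the next. The last exits form the hub. If $k=0$, start at the hub.
- Give each nonterminal node with label $v'$ the reward $v'-\gamma\rho(X)$. Replace each remaining terminal node by the payoff of its label, sharing corridors between copies.
- Give the hub and the decision states reward $(1-\gamma)v$. A good action leads to payoff $v$, and any other action to payoff $0$.

This uses at most $(2g+3)n_0+m\le S$ states. Any others are unreachable.

For (b), start at the hub and put $k=0$ and $p=w=1$. The hub and the decision states have reward zero. Set
$$x_0=1-\frac H{4U},\qquad\Delta=\frac{32\varepsilon}{\gamma^2H}\le\frac12,\qquad\chi=\frac{\Delta^2}{1-x_0}.$$
A good action leads to payoff $H$ with probability $x_0$, and any other action with probability $x_0-\Delta$. The remaining mass goes to payoff $0$.

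Let $f(x)$ be the OCE of $H\cdot\mathrm{Bernoulli}(x)$. As a supremum of affine functions, $f$ is convex. Also $f(0)=0$, and $\eta=H$ gives $f(x_0)\ge3H/4$. Hence $f(x_0)-f(x_0-\Delta)\ge\Delta f(x_0)/x_0\ge H\Delta/2$.

**The loss in one round.** A round is an excursion from the initial state. Let $\omega$ range over the paths to the hub. The history at the start of a round determines the action $a(\omega,i)$ that the learner would take on reaching $i$ along $\omega$. Define
$$F=\sum_\omega\frac{\mathbb P(\omega)M(\omega)}{w^k}\cdot\frac1m\sum_{i=1}^m\mathbf 1\{a(\omega,i)\ne z_i\}\in[0,1].$$

Suppose first that each payoff $x$ is worth exactly $x$. The policy that plays the good actions then has equal values at all decision states, and in (a) its values are the labels. A wrong action loses at least $\gamma v$ in (a) and $\gamma H\Delta/2$ in (b).

Apply (2), with $X$ the value of the good policy, first at the hub with tilt $1$ and then backwards through the cycles. The loss at the initial state is at least $16\varepsilon F$. Restoring the true payoffs changes each of the two values by at most $\varepsilon/2$. A round with $F>1/8$ therefore begins with a mistake.

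**The information in $K$ rounds.** We use the change-of-measure argument for bandits [1]. Let $K=\lceil mA/(16\chi p^k)\rceil$, and draw the $z_i$ independently and uniformly. Fix $i$, the other good actions, and the seed.

Let $\mathbb P_a$ be the law of the first $K-1$ rounds when $z_i=a$. Let $\mathbb P_0$ be their law when no action at $i$ is good. If $N_a$ counts the plays of $(i,a)$, then
$$\sum_a\mathbb E_{\mathbb P_0}N_a\le\frac{(K-1)p^k}m\le\frac A{16\chi},\qquad \mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{\chi\,\mathbb E_{\mathbb P_0}N_a}.$$
In (a), the second bound holds because the two laws agree until $(i,a)$ is played. In (b), it follows from Pinsker's inequality, since each play contributes relative entropy at most $2\chi$.

Average over $a$ and apply Jensen's inequality. In each of the first $K$ rounds,
$$\mathbb P\big(a(\omega,i)=z_i\big)\le\frac1A+\frac14\le\frac34 .$$
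Hence $\mathbb EF\ge1/4$, and so $\mathbb P(F>1/8)\ge1/7$. It follows that, with probability at least $1/13>\delta$, at least $K/14$ of these rounds begin with a mistake. The same then holds for some fixed choice of $(z_i)$. Thus
$$N^*\ge\frac K{14}\ge\frac{SA}{700\chi p^k}.$$
This proves (b). For (a), use $w^{-k}>\gamma^2vw/(16\varepsilon)$. ∎

### 6.2 Discussion of Bounds

For CVaR, consider three nodes labeled $H$: an initial node and two terminal nodes. The exit has probability $\tau$ and tilt $1/\tau$. This is a cycle with $p=\tau$ and $w=\gamma$. Theorems 2 and 6 then match with no loss in the exponent.

**Corollary 1.** For $\mathrm{CVaR}_\tau$ with $\tau\le\gamma^2$, put $\alpha=\log\tau/\log\gamma$. If $\varepsilon\le\gamma^2H/16$, $S\ge30n_0$, $A\ge2$ and $\delta\le1/20$, then
$$\frac{SA}{700}\Big(\frac{\gamma^3H}{16\varepsilon}\Big)^{\alpha}\le N^*\le\frac{c\,SAH^4J^6}{\tau^2}\Big(\frac{4H}\varepsilon\Big)^{\alpha}.$$

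**Remark 1 (Policy learning with resets).** The same exponent applies if the learner may reset to $s_0$ and must output a possibly history-dependent policy that is $\varepsilon$-optimal at $s_0$ with probability $0.9$.

For the lower bound, a round cut short by a reset still reaches each decision state with probability at most $p^k/m$. So any policy computed from fewer than $K$ rounds has $F>1/8$ with probability at least $1/7$.

For the upper bound, run O-OCE-VI with $\delta=1/20$ and reset every $n$ steps. Steps 1–3 of Section 4.2 hold for any order of visits, and Lemma 2 involves only the next $n$ steps. Hence the algorithm's continuation without resets fails to be $\varepsilon$-optimal at no more than $N$ episode starts, where $N$ is the bound of Theorem 2. Output the continuation from a uniformly chosen one of the first $\lceil20N\rceil$ starts.

## 7 Concluding Remarks

We determined the exponent of $1/\varepsilon$ in the online sample complexity of every full-domain recursive OCE, and classified the utilities that are efficiently learnable. Both results come from the largest moment order at which the risk-adjusted weight of a trajectory stays bounded.

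We did not optimize the factor $U^2H^2J^6$ in Theorem 2, and for general utilities Theorem 1 leaves a factor $\varepsilon^{o(1)}$ undetermined. Our lower bounds let $S$ grow logarithmically with $1/\varepsilon$, so they do not describe the limit $\varepsilon\to0$ at fixed $S$.

## Appendix A: Proof of Proposition 1

Suppose an $(\alpha,C)$-potential exists. Join $k$ copies of a cycle in series. Lemma 1 and Hölder's inequality give $w^k\le C^{1/q}p^{k/\alpha}$. Letting $k\to\infty$ yields $\log p/\log w\le\alpha$.

Conversely, let $\alpha_0>1$ bound the exponents of all cycles, and let $q_0$ be its conjugate. Fix $q\in(1,q_0)$.

*Step 1: interior labels.* Unfold a scenario with initial label $H/2$ into a tree. For $\lambda>1$, let $E_\lambda$ be the set of leaves with label $H/2$ and $M>\lambda$. If $\mathbb P(E_\lambda)>0$, these leaves are the exits of a cycle, so
$$\lambda\,\mathbb P(E_\lambda)\le w\le\mathbb P(E_\lambda)^{1/\alpha_0}.$$
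Thus $\mathbb P(E_\lambda)\le\lambda^{-q_0}$. Integrating, we obtain a constant $C_1$, independent of the scenario, with
$$\mathbb E\big[M^q\,\mathbf 1\{\text{final label}=H/2\}\big]\le C_1 . \tag{6}$$

A deterministic step from $v$ to $v'$, with tilt $1$, is admissible exactly when
$$\gamma v'\le v\quad\text{and}\quad\gamma(H-v')\le H-v. \tag{7}$$
For $0<d<H/2$, any two points of $I=[d,H-d]$ are therefore joined by at most $\lceil H^2/d\rceil$ such steps. Adding these steps at both ends of a scenario and applying (6) gives a constant $C_d\ge1$ such that, for every scenario starting in $I$,
$$\mathbb E\big[M^q\,\mathbf 1\{\text{final label}\in I\}\big]\le C_d . \tag{8}$$

*Step 2: labels near $0$ or $H$.* Write $\partial u(0)=[\lambda_1,\lambda_2]$. Let $\xi_0$ have mean one and values in $\{\lambda_1,\lambda_2\}$. It is a tilt of every constant. Using it for $t$ steps at label $H/2$, we get $(\gamma^q\mathbb E\xi_0^q)^t\le C_1$ from (6). Hence $\gamma^q\mathbb E\xi_0^q\le1$.

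Let $\ell$ be an affine function agreeing with $y^q$ at $\lambda_1$ and $\lambda_2$, so that $\ell(1)=\mathbb E\xi_0^q$. Fix $\theta>0$. The compact set $\{y\in[0,\kappa]:y^q\ge\ell(y)+\theta\}$ is disjoint from $[\lambda_1,\lambda_2]$, so $\phi$ is bounded away from zero on it. Thus $y^q\le\ell(y)+\theta+B\phi(y)$ on $[0,\kappa]$ for some $B$. Every tilt therefore satisfies
$$\mathbb E(\gamma\xi)^q\le1+\theta+BD(\xi).$$

Let $(v,X,\xi)$ be admissible. If $v<d$, then (1) gives $D(\xi)\le\rho(X)\le d/\gamma$. If $v>H-d$, it gives
$$D(\xi)\le\mathbb E[\xi(H-X)]\le\kappa(H-\rho(X))\le\kappa d/\gamma .$$
For small enough $d$ we conclude that
$$\mathbb E(\gamma\xi)^q\le1+2\theta\quad\text{whenever }v\notin I. \tag{9}$$

*Step 3: combining the two regions.* Extend the terminated paths of any scenario by deterministic steps with constant label, so that $M_t$ is defined for all $t$. Split $\mathbb EM_t^q$ according to the first and last times in $\{0,\dots,t\}$ at which the label lies in $I$, if there are any.

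The part between these times is bounded by (8). The step after the last one contributes at most $\kappa^q$. All remaining steps obey (9). By successive conditioning,
$$\mathbb EM_t^q\le(t+2)^2\,C_d\,\kappa^q\,(1+2\theta)^t .$$
Also $\mathbb EM_t=\gamma^t$. For $q'=1-\lambda+\lambda q$ with $\lambda\in(0,1)$, Hölder's inequality gives
$$\mathbb EM_t^{q'}\le\gamma^{(1-\lambda)t}(\mathbb EM_t^q)^\lambda .$$
For small $\theta$ this is summable, uniformly over scenarios. Since $M^{q'}\le\sum_tM_t^{q'}$, Lemma 1 provides a potential at the conjugate of $q'$. Letting $q'\uparrow q_0$ gives $\alpha^*\le\alpha_0$. ∎

## Appendix B: Proof of Theorem 3

The index $\beta_u$ is finite. Indeed, (1) and the Gibbs formula give $\rho(X)\ge\mathbb E[\xi X]\ge\mathrm{ERM}_\beta(X)-\beta^{-1}\log\kappa$.

### B.1 A Linear Potential

Put $\beta=\beta_u+8\log(1+\kappa)/H$ and $\nu=1/(6\beta H)$. Then $q=1+\nu$ is conjugate to $\alpha_u$. Let $(v,X,\xi)$ be admissible and write $D=D(\xi)$.

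The variable $Y=-\beta^{-1}\log\frac{1+\xi}2$ has range of length at most $H/8$, and $\mathrm{ERM}_\beta(Y)=0$. Since $\beta>\beta_u$, we have $\rho(Y)\ge-1$. By (1),
$$\mathbb E\Big[\xi\log\frac{1+\xi}2\Big]\le\beta(1+D). \tag{10}$$

Define $f_1(y)=y^q-1-q(y-1)$ and $f_2(y)=y\log\frac{1+y}2-\frac{y-1}2$. Both functions and their derivatives vanish at $1$, and $f_2''(y)=(1+y)^{-1}+(1+y)^{-2}$. We have $f_1\le3\nu f_2$ on $[0,\kappa]$, for the following reasons.

- On $[0,1]$, $f_1\le\nu(1-y)^2$ and $f_2\ge\frac38(1-y)^2$.
- On $[1,\kappa]$, the bound $\nu\le1/(48\log(1+\kappa))$ gives $f_1''\le3\nu/(2y)\le3\nu f_2''$.

Taking expectations and using (10),
$$\mathbb E\xi^q\le1+\frac{1+D}{2H}\le e^{(1+D)/(2H)}.$$
Because $\xi$ and $X$ are oppositely ordered, Chebyshev's association inequality under the law $\xi\,d\mathbb P$, together with (1), gives
$$\mathbb E[\xi^q(H+X)]\le\mathbb E[\xi^q]\,(H+\rho(X)-D).$$
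Since $v\ge\gamma\rho(X)$ and $\rho(X)\le H$,
$$\gamma^q\,\frac{H+\rho(X)-D}{H+v}\le\frac{2\gamma}{1+\gamma}\,e^{-D/(2H)}\le\sqrt\gamma\,e^{-D/(2H)}\le e^{-(1+D)/(2H)}.$$
The last three displays show that $W(v)=1+v/H$ is an $(\alpha_u,2)$-potential.

### B.2 A Random-walk Cycle

Let $0<\beta<\beta_u$. Some $X\in[0,H/8]$ has $\rho(X)<\mathrm{ERM}_\beta(X)-1$, which forces $H>8$. Choose a tilt $\xi$ with $\eta\in[0,H/8]$.

By Carathéodory's theorem, we may reduce to four atoms while preserving the mean of $(\xi,u(X-\eta),e^{-\beta X})$. Then $\xi$ remains a tilt, and both risk values are unchanged. The variable $Z=X-\rho(X)$ satisfies
$$|Z|\le H/8,\qquad\rho(Z)=0,\qquad\mathbb Ee^{\beta(1-Z)}\le1,\qquad\mathbb E[\xi Z]\le0 .$$

Take independent copies $(Z_i,\xi_i)$ and put $\Sigma_t=Z_1+\dots+Z_t$. Stop at the first time $\sigma$ at which $|\Sigma_t|>H/8$ or $t=\lceil H/4\rceil$. The labels $H/2+\Sigma_t$ lie in $[H/4,3H/4]$ and define a scenario. Let $E=\{\Sigma_\sigma\le H/8\}$.

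On $E$ we have $\sigma-\Sigma_\sigma\ge H/8$. Since $e^{\beta(t-\Sigma_t)}$ is a supermartingale, $p=\mathbb P(E)\le e^{-\beta H/8}$.

Under the tilted law $\mathbb Q$, the walk $\Sigma_t$ is a supermartingale. Hence
$$0\ge\mathbb E_{\mathbb Q}\Sigma_\sigma\ge\tfrac H8\big(1-\mathbb Q(E)\big)-\tfrac H4\,\mathbb Q(E),$$
so $\mathbb Q(E)\ge1/3$. Moreover $\gamma^\sigma\ge1-\lceil H/4\rceil/H\ge5/8$.

On $E$, return to the label $H/2$ by deterministic steps. By (7), each step may multiply the distance to the nearer endpoint of $[0,H]$ by $1/\gamma$. The return thus takes $O(H)$ steps and has discount at least $\gamma/2\ge7/16$.

The resulting cycle has $w\ge\frac13\cdot\frac58\cdot\frac7{16}>\frac1{11}$, so its exponent is at least $\beta H/20$. Indexing nodes by the counts of the four atoms gives $O(H^5)$ nodes, including the return paths. Finally, $\gamma^2vw/16\ge H/500$ for $v=H/2$. Apply Proposition 1 and Theorem 6(a), and let $\beta\uparrow\beta_u$. ∎

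## Appendix C: Proof of Proposition 2

**Coherent OCEs.** Every tilt lies in $[\lambda_1,\lambda_2]$. By convexity, $\mathbb E\xi^q\le\mathbb E\xi_0^q$, with $\xi_0$ as in Appendix A. So $W\equiv1$ is a potential when $\gamma^q\mathbb E\xi_0^q\le1$. Otherwise, repeating $\xi_0$ at a constant label makes $\mathbb EM^q$ unbounded. For CVaR, $\mathbb E\xi_0^q=\tau^{1-q}$, and the condition reads $\alpha\ge\log\tau/\log\gamma$.

**Entropic risk.** The tilt is $\xi=e^{-\beta(X-\rho(X))}$. For $W(v)=e^{(q-1)\beta v}$, this gives $\mathbb E[\xi^qW(X)]=W(\rho(X))$. Admissibility implies $\rho(X)\le v+1$, so $W$ is a potential when $\gamma^qe^{(q-1)\beta}\le1$. Hence $\alpha^*\le\max\{1,\beta H\}$.

For the lower bound, let $H$ be large, $d=2\beta^{-1}\log H$ and $v=\gamma(H-d)$. Choose $X\in\{v,H\}$ with $\rho(X)=H-d$, and take $\{X=v\}$ as the exit. The tilt equals $e^{\beta(1-d/H)}$ on the exit and $H^{-2}$ elsewhere. Therefore $p\le e^{-\beta(1-d/H)}$ and $w\ge\gamma(1-H^{-2})$. This cycle has exponent at least $(1-o(1))\beta H$.

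**Mean-variance.** Here $\kappa=1+H$. Also $u(t)\ge(1-e^{-2t})/2$, so $\beta_u\le2$. The proof of Theorem 4 bounds $\beta_u$ away from zero for large $H$. Theorem 3 gives $\alpha^*=\Theta(H)$. ∎
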